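# LIMITS OF STEP-SIZE ACCELERATION FOR THE DELAYED PROXIMAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Well-placed long steps accelerate gradient descent. This paper asks whether they also accelerate the delayed proximal gradient method, whose gradient steps start from stale iterates. Without averaging, they do not. As soon as delays of one iteration are possible, every step-size schedule needs $\Omega((1+\tau_{\max})Q\log(1/\epsilon))$ iterations on smooth strongly convex functions with condition number $Q$. For large delay bounds and condition numbers, a constant step-size is optimal even in the leading constant. On quadratics, the optimal complexity is $\Theta((1+\tau_{\max})Q^{s}\log(1/\epsilon))$, where $s$ solves an explicit transcendental equation and grows from $1/2$ toward $1$ with the delay bound. Finally, any positive averaging weight on the current iterate restores acceleration on smooth convex functions.

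***Index Terms***— Asynchronous optimization, step-size schedules, lower bounds.

## 1. INTRODUCTION

When gradients are computed on remote machines, they reach the server late, and by varying amounts. Feyzmahdavian, Aytekin and Johansson [1] proposed to handle this by applying each gradient to the stale point at which it was computed. With exact gradients, their method reads

$$x(t+1)=(1-\theta)x(t)+\theta\big[x(t-\tau(t))-\alpha(t)\nabla f(x(t-\tau(t)))\big],\tag{1}$$

where $\theta\in(0,1]$ and $\alpha(t)$ is constant. Their guarantee is strongest at $\theta=1$, which gives the delayed prox-step

$$x(t+1)=x(t-\tau(t))-\alpha(t)\nabla f(x(t-\tau(t))).\tag{2}$$

They observed that the best constant step-size for (2) does not depend on the delays. Updates of this form are now used in federated learning [2] and in delay-agnostic coordinate methods [3].

Without delays, constant step-sizes are far from optimal. Chebyshev steps reduce the dependence on the condition number from $Q$ to $\sqrt Q$ on quadratics [4]. Silver steps reduce it to about $Q^{0.786}$ on smooth strongly convex functions, and attain the rate $T^{-\log_2(1+\sqrt2)}$ on smooth convex ones [5–7]. Recent lower bounds show that these exponents are optimal [8–12]. For delayed gradients, oracle lower bounds [13] and momentum methods [14] have also been studied.

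In this paper, we ask what schedules can achieve in (1) and (2) when the delays vary in time. We have not found this question in the literature. For (2), the results above leave the exponent of $Q$ anywhere between $0.786$ and $1$ in general, and between $1/2$ and $1$ on quadratics. We close both gaps. The first exponent jumps to $1$ as soon as delays are possible, while the second depends on the delay bound. We then show that acceleration returns for every $\theta<1$.

Section 2 interprets delays as erased steps. Section 3 states the results, Section 4 evaluates the exponents, and Section 5 concludes. The theorems are proved in the appendix.

### 1.1. Notation and preliminaries

We write $x^*$ for a minimizer of $f$ and $f^*=f(x^*)$. Unmarked logarithms are natural, and $\log^{\pm}u=\max\{\pm\log u,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. If it is also convex, then [15, Theorem 2.1.5]

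$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{3}$$

Delays are integers with $0\le\tau(t)\le\min\{t,\tau_{\max}\}$, and we set

$$B=1+\tau_{\max}.$$

Given a horizon $T$, a *window* is a set of $B$ consecutive integers in $\{0,\dots,T-1\}$. A *path* is a subset of $\{0,\dots,T-1\}$ that contains $T-1$ and meets every window.

## 2. DELAYS AS ERASED STEPS

In (2), delays decide which steps contribute to the output.

**Proposition 1** *For every delay sequence there is a path $S$ such that $x(T)$ in (2) is the output of undelayed gradient descent with steps $\alpha(t)$, $t\in S$. Conversely, every path $S$ arises from a delay sequence with at most $T-|S|$ nonzero entries.*

*Proof:* Update $t$ acts on the output of update $t-\tau(t)-1$, where update $-1$ has output $x(0)$. Tracing back from $T-1$ gives jumps of length at most $B$, hence a path. Conversely, for $t\in S$ let $\tau(t)$ be the number of indices omitted immediately before $t$, and set all other delays to zero. ∎

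**Example 1** *The silver schedule of length $2^k-1$ is $L\alpha(t)=1+(1+\sqrt2)^{v(t+1)-1}$, where $v(j)$ counts the factors $2$ in $j$ [6]. If $\tau_{\max}=1$, the even indices form a path on which every step equals $\sqrt2/L$. Listing each step twice prevents this erasure. However, a path may then take both copies of every step above $2/L$ and one copy of the others. On $f(x)=Lx^2/2$, this multiplies $|x|$ by $(1+\sqrt2)^{2^{k-1}-2k}$.*

A window of long steps of size $h/L$ thus guarantees progress of order $h$, but risks amplification of order $h^B$. The question is whether any schedule can profit from this exchange.

## 3. ACCELERATION BY STEP-SIZE SCHEDULES

We use two assumptions:

- **A1)** $f$ is $L$-smooth and $\mu$-strongly convex, with $Q=L/\mu\ge2$.
- **A2)** The step-sizes $\alpha(t)\ge0$ are fixed in advance. They may depend on $L$, $\mu$, $\theta$, $\tau_{\max}$ and $T$.

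For a given schedule in (2), let $R_T$ be the supremum of $\|x(T)-x^*\|/\|x(0)-x^*\|$ over all dimensions, functions satisfying A1), initial points and delay sequences. Let $R_T^{\rm q}$ be the same supremum over quadratics. The constant step-size $2/(\mu+L)$ gives [1, Proposition 1]

$$R_T\le\Big(\frac{Q-1}{Q+1}\Big)^{T/B}\le\exp\Big(-\frac{2T}{BQ}\Big).$$

Our main result is a matching lower bound for all schedules.

**Theorem 2** *Let $\tau_{\max}\ge1$.*

*(i) There are absolute constants $c,C>0$ such that every schedule satisfies*

$$R_T\ge c\exp\Big(-\frac{CT}{BQ}\Big),\qquad T\ge1.\tag{4}$$

*(ii) For every $\epsilon\in(0,1/2)$ there are $B_0=O(\log(1/\epsilon))$, $Q_0$ and $c>0$, depending only on $\epsilon$, such that (4) holds with $C=2+\epsilon$ whenever $B\ge B_0$ and $Q\ge Q_0$.*

*(iii) Let $\tau_{\max}=1$ and $\nu\in(0,1]$. If at most $\nu T$ iterations may be delayed, then (4) still holds, with $c$ and $C$ depending only on $\nu$.*

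Hence unit delays on an arbitrarily small fraction of the iterations rule out acceleration. For $T\ge2B$, choosing $\mu=LB/T$ in (i) also shows that every schedule has an $L$-smooth convex instance with

$$f(x(T))-f^*\ge c'\,\frac{BL\|x(0)-x^*\|^2}{T},\tag{5}$$

where $c'>0$ is absolute. We have not optimized the constants, and the proof of (i) gives a large $C$.

On quadratics, part of the Chebyshev acceleration survives.

**Theorem 3** *Let $\tau_{\max}\ge0$, and let $s\in[1/2,1)$ be the unique solution of*

$$\pi\cot(\pi s)+\tau_{\max}\sum_{j=0}^\infty\frac{2^{-j-s}}{j+s}=0.\tag{6}$$

*Every schedule satisfies*

$$R^{\rm q}_T\ge\exp\Big(-\frac{720\,T}{BQ^s}-28\Big).$$

*Conversely, let $N=\lceil6(2Q)^s\rceil$. List the step-sizes $(2/\mu)(6/j)^{1/s}$ for $j=7,\dots,N$, followed by $4BN$ copies of $1/L$. Use each entry $B$ times in a row, and continue periodically. Whenever $T$ is a multiple of the period,*

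$$R^{\rm q}_T\le\exp\Big(-\frac{T}{65\,BQ^s}\Big).$$

The optimal complexity on quadratics is therefore $\Theta(BQ^s\log(1/\epsilon))$ as $\epsilon\to0$, with absolute constants.

When $\theta<1$, delays can shorten a step but cannot erase it. This is enough to beat (5).

**Theorem 4** *Let $\theta\in(0,1)$ and*

$$p=\log_2\big(2+(\sqrt2-1)(1-\theta)^{\tau_{\max}}\big)>1.$$

*For every $T\ge2$ there is a schedule such that, for all delay sequences and all convex $L$-smooth $f$ with a minimizer, iteration (1) satisfies*

$$f(x(T))-f^*\le C\Big(\frac{\log^2T}{T}\Big)^{p}L\|x(0)-x^*\|^2,$$

*where $C$ depends only on $\theta$ and $\tau_{\max}$.*

Thus schedules improve on the rate $1/T$ in (1) exactly when $\theta<1$ or $\tau_{\max}=0$. This gives averaging a role that the constant step-size bound in [1] does not reveal.

The lower bounds concern worst-case delays and schedules indexed by the server's iteration count. They do not cover protocols that attach a step counter to each iterate, or that wait for fresh gradients as in [16]. For instance, the iteration $x(t+1)=x(t)-\alpha(t)\nabla f(x(t-\tau(t)))$ can wait by taking $\tau_{\max}$ zero steps between silver steps. It loses to (2) in [1, Example 1], but by Theorem 2 it wins by a power of $Q$ once schedules are allowed.

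## 4. NUMERICAL VALUES

The table evaluates the formulas above; no simulation is involved.

| $\tau_{\max}$ | 0 | 1 | 2 | 7 |
|---|---|---|---|---|
| Optimal exponent of $Q$ for (2) under A1) | 0.786 | 1 | 1 | 1 |
| Optimal exponent $s$ for (2) on quadratics | 0.500 | 0.627 | 0.701 | 0.850 |
| Exponent $p$ in Theorem 4 for $\theta=1/2$ | 1.272 | 1.142 | 1.073 | 1.002 |

The series in (6) equals $\log2$ at $s=1$, so $1-s\sim1/(\tau_{\max}\log2)$ for large delay bounds.

## 5. CONCLUSIONS

We have determined the optimal complexity of the delayed prox-step over all predetermined nonnegative step-sizes. With time-varying delays, long steps give no acceleration on smooth strongly convex functions, and a delay-dependent acceleration on quadratics. Averaging with the current iterate makes them useful again. We do not know whether the exponent in Theorem 4 is optimal.

## 6. APPENDIX

We normalize $L=1$, so that $\mu=1/Q$, and write $h_t=\alpha(t)$. The lower bounds rest on three lemmas. The first concerns scalar quadratics and the kernel

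$$\psi(u)=\log^+|1-u|-B^{-1}\log^-|1-u|.$$

**Lemma 5** *(a) For $\lambda\in[\mu,1]$,*

$$\log R_T^{\rm q}\ge\sum_{t<T}\psi(h_t\lambda)-\log^-|1-h_{T-1}\lambda|.$$

*(b) Let $h\ge0$, and let $\lambda$ be uniform on $[a,(1+\delta)a]$ with $0<\delta\le1$. Then*

$$\mathbb E\log^-|1-h\lambda|\le\Lambda_\delta:=1+\log(8/\delta).$$

*For $\delta=1$, the expectation is at most $\min\{4,8ha\}$.*

*Proof:* For (a), take $f(x)=\lambda x^2/2$. Use the path consisting of $T-1$, all $t$ with $|1-h_t\lambda|>1$, and the residue class modulo $B$ with the smallest sum of $\log^-|1-h_t\lambda|$.

For (b), if $ha\le1/4$ the integrand is at most $\log2$. Otherwise $h\lambda$ is uniform on an interval of length at least $\delta/4$. The mean is largest for the interval of length $\delta/4$ centered at $1$, where it equals $\Lambda_\delta$. Finally, $\Lambda_1<4$, and for $\delta=1$ and $ha\le1/2$ the mean is at most $(ha)^{-1}\int_0^{2ha}\log\frac1{1-u}\,du\le4ha$. ∎

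The next lemma adapts the chain of one-sided Huber functions of Jung, Cho and Yun [9, Lemma 2.3]. Our condition on empty gaps allows a strongly convex term to be added over arbitrarily long horizons.

**Lemma 6** *Let $Q\ge5$. In a finite sequence of nonnegative steps, mark $r$ positive steps $b_1,\dots,b_r$. The other steps form $r+1$ gaps with sums $H_1,\dots,H_{r+1}$, where gap $i$ precedes $b_i$. Suppose that every unmarked step is at most $Q/2$, and that every marked step is adjacent to an empty gap. Then, for some $f$ satisfying A1) and some initial point, gradient descent multiplies the distance to $x^*$ by at least*

$$\exp\Big(-\frac3Q\sum_{i=1}^{r+1}H_i\Big)\prod_{i=1}^r\frac{b_i}{5+2\min\{H_i,Q\}}.$$

*Proof:* Let $P_i$ be the product of $1-\mu h$ over gap $i$. Then $P_i\ge e^{-3\mu H_i/2}$ and $Q(1-P_i)\le\min\{H_i,Q\}$. Starting from $A_1=1$ and $\ell_1=0$, define

$$d_i=\frac{P_iA_i}{5+2Q(1-P_i)},\qquad \ell_{i+1}=Q(1-P_i)d_i,\qquad A_{i+1}=b_iP_id_i.$$

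By the condition on gaps, $\ell_i=0$ whenever gap $i$ is nonempty. On $\mathbb R^{r+1}$, let

$$f(x)=\frac\mu2\|x\|^2+\sum_{i=1}^r\phi_i(x_i-x_{i+1}-\ell_i),$$

where $\phi_i(0)=0$ and $\phi_i'(u)=\min\{d_i,\max\{u,0\}/5\}$. This function is $\mu$-strongly convex and $(\mu+4/5)$-smooth, with $x^*=0$. Start at the first unit vector.

We claim that gap $i$ begins with $x_i=\ell_i+A_i$ and $x_j=0$ for $j>i$. Assume this for some $i\le r$. If $P\in[P_i,1]$ is the running product of $1-\mu h$ in the gap, then

$$x_i-\ell_i\ge PA_i-Q(1-P)d_i,\quad x_{i+1}=Q(1-P)d_i,\quad x_j=0\ \ (j>i+1).\tag{7}$$

Indeed, under (7) the argument of $\phi_i$ is at least $P_iA_i-2Q(1-P_i)d_i=5d_i$, and all later arguments are nonpositive. The term $\phi_{i-1}$, if present, can only increase $x_i$. A step $h$ therefore gives

$$x_i^+\ge(1-\mu h)x_i-hd_i,\qquad x_{i+1}^+=(1-\mu h)x_{i+1}+hd_i,$$

and leaves later coordinates at zero. Unmarked steps preserve (7), since $\ell_i=0$ in a nonempty gap. The marked step then gives $x_{i+1}=\ell_{i+1}+A_{i+1}$, which proves the claim.

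In the last gap, $x_{r+1}^+\ge(1-\mu h)x_{r+1}$. The final distance is thus at least $P_{r+1}A_{r+1}$, and the bound follows. ∎

The key lemma says that long steps may be counted as if they had bounded length. Given $K$, call an index $t$ *eligible* if $h_t\le K$ or if $h_t$ is a smallest step in some window containing $t$. Every window contains an eligible index.

**Lemma 7** *Let $B\ge2$, $0<\delta\le1/32$ and $K\ge15$ satisfy*

$$\int_K^\infty(u/5)^{-3B/4}\,du\le\delta.\tag{8}$$

*Let $S$ be a set of eligible indices that meets every window, and put $m_K=\sum_{t\in S}\min\{h_t,K\}$. Let $R(S)$ be the supremum defining $R_T$, restricted to paths containing $S$. If $Q\ge Q_0(\delta,K)$, then*

$$\log R(S)\ge-\frac{1+4\delta}{1-16\delta}\cdot\frac{m_K}{Q}-\Lambda_\delta-1.$$

*Proof:* We may assume that $R(S)\le1$ and $U:=\delta Q\ge K$. Put $m=\sum_{t\in S}\min\{h_t,U\}$. For $u\in[K,U]$, let $J_u$ be the union of the windows on which all steps exceed $u$, and let $N(u)=|J_u|$. By eligibility, every $t\in S$ with $h_t>u$ lies in $J_u$.

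Apply Lemma 6 to the path $S\cup J_u\cup\{T-1\}$. Mark $J_u$, and also mark $T-1$ if $h_{T-1}>Q/2$. Since $B\ge2$, each element of $J_u$ has a neighbor in $J_u$, so the condition on gaps holds. The steps in $S\setminus J_u$ are at most $U$ and sum to at most $m$. If $T-1\notin S\cup J_u$, it contributes a factor of at least $1/6$ when marked and $e^{-3/2}$ otherwise.

Write $v=u/5\ge3$. An element of $J_u$ preceded by a gap with sum $H$ contributes at least $v/(1+H)$ to the product. At most $N(u)/B$ of these gaps are nonempty, and

$$\log(1+H)\le\tfrac{3B}4\log v+Hv^{-3B/4}.$$

Consequently,

$$0\ge\log R(S)\ge\tfrac14N(u)\log v-mv^{-3B/4}-3m/Q-2.\tag{9}$$

Since $\log v\ge1$, inequalities (8) and (9) give

$$m\le m_K+\int_K^UN(u)\,du\le m_K+16\delta m+8\delta Q.\tag{10}$$

For $Q$ large in terms of $\delta$, we have $(U/5)^{-3B/4}\le1/Q$. Then (9) yields $N(U)\le16(m/Q+1)/\log(U/5)$. After increasing $Q_0$, this gives $\Lambda_\delta N(U)\le\delta(m/Q+1)$.

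Now follow the path $S\cup\{T-1\}$ on $f(x)=\lambda x^2/2$, with $\lambda$ uniform on $[\mu,(1+\delta)\mu]$. Steps $h\le U$ satisfy

$$-\log(1-h\lambda)\le\frac{h\lambda}{1-h\lambda}\le(1+3\delta)\frac hQ.$$

Applying Lemma 5(b) to the steps in $S$ above $U$ and to the last step, we obtain

$$\log R(S)\ge-(1+3\delta)\frac mQ-\Lambda_\delta(N(U)+1)\ge-(1+4\delta)\frac mQ-\Lambda_\delta-\delta.$$

Substituting (10) proves the lemma. ∎

### 6.1. Proof of Theorem 2

Take a residue class modulo $B$, and replace each ineligible element by the nearest eligible index on each side, where one exists. The resulting set $S$ meets every window, because a window contains both an element of the class and an eligible index. Define $\chi(h)=h$ for $h\le K$ and $\chi(h)=2K$ otherwise. For the best class,

$$m_K\le\frac1B\sum_{t<T}\chi(h_t)\le\frac{2KT}B.\tag{11}$$

*(i)* Let $\delta=1/32$, and choose $K$ so that (8) holds for $B=2$, and hence for all $B\ge2$. For $Q\ge Q_0$, use Lemma 7 and (11). For $Q<Q_0$, Lemma 5 with $\lambda$ uniform on $[1/2,1]$ gives $\log R_T\ge-4T/B-4$, which suffices.

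*(ii)* Let $\delta=\epsilon/100$, $K=15$ and $B\ge24\Lambda_\delta$. The integral in (8) is then at most $e^{-3B/4}\le\delta$. Put $h_*=2(1+\delta)$, and let $\lambda$ be uniform on $[1/(1+\delta),1]$. We claim that

$$\mathbb E\,\psi(h\lambda)\ge(\chi(h)-h_*)/12,\qquad h\ge0.$$

There are three cases.

- If $h\ge h_*$, then $\psi(h\lambda)\ge\log(2h/h_*-1)$. This concave increasing function vanishes at $h_*$ and exceeds $5/2$ at $15$, which gives the claim.
- If $3h_*/4\le h\le h_*$, then $h\lambda-1\ge2h/h_*-1\ge1/2$. Hence $\psi(h\lambda)\ge-2(h_*-h)/B$.
- If $h\le3h_*/4$, then $h_*-h\ge1/2$ and $\mathbb E\,\psi(h\lambda)\ge-\Lambda_\delta/B\ge-1/24$.

We may assume $R_T\le1$. Lemma 5 then gives $\sum_t\chi(h_t)\le h_*T+12\Lambda_\delta$, so $m_K\le h_*T/B+1/2$ by (11). Lemma 7 proves (4) with $C=h_*(1+4\delta)/(1-16\delta)\le2+\epsilon$.

*(iii)* Choose $\delta$ and $K$ as in (i), and increase $K$ until $\log(K/2-1)\ge4/\nu$. Suppose that $n_K$ steps exceed $K$. With no delays and $\lambda$ uniform on $[1/2,1]$, the expected logarithm of the distance ratio is at least $4n_K/\nu-4T$. This settles the cases $n_K\ge\nu T$ and $Q<Q_0$.

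Otherwise, apply Lemma 7 to the set of all eligible indices, for which $m_K\le KT$. By Proposition 1, paths containing this set need fewer than $\nu T$ delays. ∎

### 6.2. Proof of Theorem 3

Let $I=\int_2^\infty\log(u-1)u^{-1-s}du$. Integration by parts shows that $sI$ is the series in (6). Together with the classical integral $\int_0^\infty\log|1-u|\,u^{-1-s}du=(\pi/s)\cot(\pi s)$, this makes (6) equivalent to

$$\int_0^\infty\psi(u)u^{-1-s}\,du=0.\tag{12}$$

The left side of (6) is strictly decreasing, is nonnegative at $1/2$, and tends to $-\infty$ at $1$. Hence $s$ exists and is unique.

By (12), $BI=\int_0^2\log^-|1-u|\,u^{-1-s}du$. This integral lies between $\frac1{1-s}$ and $\frac1{1-s}+2\le\frac2{1-s}$. Since $\log2\le I\le4$,

$$B/3\le1/(1-s)\le4B.\tag{13}$$

*Lower bound.* Let $w=Q^s/(16(1-s))$. Let $\sigma$ be the sum of three measures: $\sigma_1$ has density $\lambda^{-1-s}$ on $[\mu,1]$, $\sigma_2$ is uniform with mass $w$ on $[\mu,2\mu]$, and $\sigma_3$ is uniform with mass $2$ on $[1/2,1]$. Set

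$$F(v)=\int_v^\infty\psi(u)u^{-1-s}du=-\int_0^v\psi(u)u^{-1-s}du.$$

Since $\psi$ changes sign only at $2$, we have $F\ge0$. Using $\psi(u)\le\log^+u$ and $s\ge1/2$,

$$\int\psi(h\lambda)\,d\sigma_1=h^sF(h\mu)-\int_1^\infty\psi(h\lambda)\lambda^{-1-s}d\lambda\ge h^sF(h\mu)-2\log^+h-4.$$

Next, $h^sF(h\mu)+\int\psi(h\lambda)\,d\sigma_2\ge0$. This is immediate if $h\mu\ge2$. For $v\le2$, the bound $\psi(u)\le-u/B$ on $[0,1]$ gives $F(v)\ge v^{1-s}/(2B(1-s))$. So if $h\mu\le2$, then $h^sF(h\mu)\ge8wh\mu/B$, and Lemma 5(b) applies.

Finally, $\log^+|1-h\lambda|\ge\log^+h-\log4$ for $\lambda\ge1/2$, so $\int\psi(h\lambda)\,d\sigma_3\ge2\log^+h-11$. Adding these estimates gives

$$\int\psi(h\lambda)\,d\sigma\ge-15\qquad\text{for all }h\ge0.$$

Now average Lemma 5(a) with respect to $\sigma$. The total mass is at least $w\ge\max\{BQ^s/48,\,Q^s/8\}$. Since

$$\int\log^-|1-h\lambda|\,d\sigma_1\le Q^s\int_0^2\log^-|1-u|\,\frac{du}u\le3Q^s,$$

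the last step costs at most $24+4$. This proves the lower bound.

*Upper bound.* Fix an eigenvalue $\lambda\in[\mu,1]$. A path takes between $1$ and $B$ copies of each list entry $h$, so that entry contributes a factor of at most $e^{B\psi(h\lambda)}$. The period is at most $5B^2N\le65B^2Q^s$. It therefore suffices to show that $\psi(h\lambda)$ sums to at most $-1$ over the list.

Let $\eta_j=2Q(6/j)^{1/s}$. For $j>N$ we have $\eta_j\le(N/j)^{1/s}<1$, and (13) gives $\sum_{j>N}\eta_j\le Ns/(1-s)\le4BN$. Concavity of $\psi$ on $[0,1]$ then gives

$$4BN\,\psi(\lambda)\le\sum_{j>N}\psi(\eta_j\lambda).$$

The sum over the list is thus at most $\sum_{j\ge7}\kappa(j)$, where $\kappa(y)=\psi((y_0/y)^{1/s})$ and $y_0=6(2Q\lambda)^s$.

The function $\kappa$ decreases on $(0,y_0)$, increases on $(y_0,\infty)$, and has integral zero by (12). Comparing each term with the adjacent unit interval on the side away from $y_0$ gives

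$$\sum_{j\ge7}\kappa(j)\le-\int_0^6\kappa-\int_{\lfloor y_0\rfloor}^{\lfloor y_0\rfloor+1}\kappa.$$

On the first interval, $\kappa(y)\ge\log(6Q\lambda/y)$. On the second, $-\kappa(y)\le\log(2y_0/|y-y_0|)$. As $y_0\le12Q\lambda$ and $Q\lambda\ge1$, the right side is at most

$$-6-6\log(Q\lambda)+1+\log(48Q\lambda)<-1.\qquad∎$$

### 6.3. Proof of Theorem 4

Normalize $\|x(0)-x^*\|=1$, and put $\gamma=(1-\theta)^{\tau_{\max}}$ and $\beta=\sqrt2-1$. Constants below depend only on $\theta$ and $\tau_{\max}$.

Let the block $\mathcal B_0$ consist of $n_0=\lceil3/\gamma^2\rceil$ ones, and define

$$\mathcal B_{j+1}=(\mathcal B_j,\ \beta A_j,\ \mathcal B_j),\qquad A_j=\gamma n_0(2+\beta\gamma)^j.$$

For $n\ge1$, write $\mathcal B_n=(\bar\eta_0,\dots,\bar\eta_{N-1})$. Then $N<2^n(n_0+1)$ and $\sum_k\bar\eta_k\le n_03^n$. For a spacing $W\ge B$ with $NW\le T$, set $\alpha(kW)=\bar\eta_k/\theta$, and set all other steps to zero.

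*Reduction to perturbed gradient descent.* Let $y_k=x(kW-\tau(kW))$ for $k<N$, and $y_N=x(T)$. Write $g_k=\nabla f(y_k)$ and $f_k=f(y_k)$. By linearity,

$$x(t)=x(0)-\sum_{k<N}q_k(t)\bar\eta_kg_k,$$

where $q_k(t)=0$ for $t\le kW$, $q_k(kW+1)=1$, and afterwards

$$q_k(t+1)=(1-\theta)q_k(t)+\theta q_k(t-\tau(t)).$$

The first $B$ nonzero values lie in $[\gamma,1]$. Given $B$ consecutive values, each of the next $B$ is a convex combination of them, with weight at least $(1-\theta)^B$ on the latest. Their range thus shrinks by the factor $1-(1-\theta)^B$. Extending the delays by zeros beyond $T$, we see that $q_k(t)$ converges at a uniform geometric rate to some $q_k\in[\gamma,1]$.

Put $\eta_k=q_k\bar\eta_k$, $z_0=x(0)$ and $z_{k+1}=z_k-\eta_kg_k$. Then

$$\|y_k-z_k\|\le C3^ne^{-cW}\max_{j<k}\|g_j\|.\tag{14}$$

The steps $\eta_k$ in any copy of $\mathcal B_j$ sum to at least $A_j$.

*A concatenation inequality.* Define

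$$I_{ij}=f_i-f_j-\langle g_j,z_i-z_j\rangle-\tfrac12\|g_i-g_j\|^2.$$

For $l\le r$ and $H=\sum_{l\le i<r}\eta_i$, let $Z[l,r]=\|g_l\|^2-\|g_r\|^2$ and

$$P[l,r]=\sum_{l\le i<r}\eta_i\Big(f_i-f_r-\frac{\eta_i-1}2\|g_i\|^2\Big)-\frac{H(H+1)}2\|g_r\|^2.$$

The inequality $P\ge0$ is the "primitive" property of Zhang and Jiang [7]. We extend their concatenation argument to shortened steps and inexact points.

Call $[l,r]$ a *segment* if its steps form one of the recursive copies of some $\mathcal B_j$, or an initial part of a copy of $\mathcal B_0$. We claim that for every segment and every $\varepsilon\ge0$,

$$I_{ij}\ge-\varepsilon\ \text{ for all }i,j\in[l,r]\quad\Longrightarrow\quad P[l,r],\ Z[l,r]\ge-C^{n^2}\varepsilon.\tag{15}$$

Both quantities vanish when $l=r$. Any other segment joins two segments $[l,m]$ and $[m+1,r]$ by a step $\eta_m=1+\xi$. Denote their step sums by $a-1$ and $b-1$. There are two kinds of join:

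- Inside $\mathcal B_0$, the second segment is empty, so $b=1$ and $\gamma-1\le\xi\le0$.
- Between blocks, $0\le\xi\le\beta\min\{a,b\}$, so $(a-\xi)(b-\xi)\ge2\xi^2$.

Write $g=g_m$, $e=g_r$, $d=z_{m+1}-z_r$ and $w=(d+e)/b$. Let $Z=\|g\|^2-\|e\|^2$ and $D=2(f_m-f_r)-Z$. Since $d=\sum_{m<i<r}\eta_ig_i$, expansion gives

$$\begin{aligned}Y_j&:=P[m+1,r]+\sum_{m<i<r}\eta_iI_{ji}\\&=(b-1)(f_j-f_r)-\langle d,z_j-g_j-z_{m+1}\rangle-\tfrac12\|d\|^2-\tfrac{b-1}2\big(\|g_j\|^2+b\|e\|^2\big).\end{aligned}$$

It follows that

$$\begin{aligned}X_1&:=2(Y_m+I_{mr})/b=D-2\xi\langle w,g\rangle-b\|w\|^2-b\|e\|^2,\\X_2&:=2Y_r/b^2=\|w\|^2-\|e\|^2,\\X_3&:=2I_{rm}=2\xi\|g\|^2+2b\langle w,g\rangle-D.\end{aligned}$$

With $X=D+(a-\xi)\|g\|^2-(a+\xi+2b)\|e\|^2$, the definitions give

$$Z[l,r]=Z[l,m]+Z,\qquad P[l,r]=P[l,m]+P[m+1,r]+\tfrac{a+\xi}2X.$$

For both kinds of join,

$$(b+\xi)Z=X_1+\xi X_2+X_3+(b-\xi)\|w-g\|^2.$$

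For the first kind, $X_2=0$ and $X=X_1+aZ-\xi\|g-e\|^2$. For the second,

$$(b-\xi)X=bX_1+b^2X_2+\xi X_3+\big[(a-\xi)(b-\xi)-2\xi^2\big]Z.$$

Thus $P[l,r]$ and $Z[l,r]$ are nonnegative combinations of squares, of the $I_{ij}$, and of the quantities $P$ and $Z$ for the two parts. The total weight is at most $C^n$, since $a,b\le1+n_03^n$, $b+\xi\ge\gamma$ and $b-\xi\ge1/2$. The recursion has depth at most $n+n_0$, which proves (15).

*Control of the errors.* We show by induction that $\|g_k\|\le G:=C_1^{n^2}$ when $W=C_2n^2$. Here $C_1$ depends only on $n_0$, and the integer $C_2$ is chosen afterwards.

We have $\|g_0\|\le1$. Assume the bound for all $j<k$. By (14), $\|y_j-z_j\|\le\zeta:=C3^nGe^{-cW}$ for $j\le k$. For large $C_2$ we have $\zeta\le1$, and hence $\|g_k\|\le\|y_k-x^*\|\le2+n_03^nG$. Inequality (3) at the points $y_i,y_j$ gives

$$I_{ij}\ge-2\zeta(2+n_03^nG),\qquad i,j\le k.$$

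For large $C_2$, (15) then gives $P,Z\ge-1$ on every segment in $[0,k]$.

The interval $[0,k]$ consists of at most $n+1$ segments separated by single steps. Across a segment, the gradient norm grows by at most $1$. Across a separating step, smoothness gives $\|g_{m+1}\|\le(1+n_03^n)\|g_m\|+2$. Hence $\|g_k\|\le C_1^{n^2}$ for a suitable $C_1$, which closes the induction.

*Conclusion.* By (3),

$$f_i-f^*\le\langle g_i,z_i-x^*\rangle-\tfrac12\|g_i\|^2+G\zeta.$$

Multiply by $\eta_i$ and sum over $i<N$. With $H=\sum_i\eta_i$, and $C_2$ so large that $HG\zeta\le1$, telescoping $\|z_i-x^*\|^2$ gives

$$\sum_i\eta_i\Big(f_i-f^*-\frac{\eta_i-1}2\|g_i\|^2\Big)\le\frac32.$$

Since $P[0,N]\ge-1$ and $H\ge A_n\ge2^{pn}$, we obtain $f(x(T))-f^*\le\frac52\,2^{-pn}$.

Finally, choose the largest $n$ with $NW\le T$, so that $2^n\ge cT/\log^2T$. If no such $n$ exists, then $T$ is bounded by a constant and the zero schedule suffices. ∎
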